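\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rapid Boundary Stabilization of Weakly Coupled Nonlinear Parabolic--Elliptic Systems: The Asymptotically Sharp Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a one-dimensional parabolic--elliptic system with known globally Lipschitz nonlinearities, one Neumann input and one collocated measurement. Let $\kappa$ be the coupling gain and $M_1$ the Lipschitz constant of a pointwise reaction term. For small $\kappa$ and $M_1$ up to $(\frac12+o(1))\log^2(1/\kappa)$, a finite-dimensional sampled-data output feedback stabilizes the system globally at any prescribed exponential rate, however unstable the linear part is. The constant $\frac12$ is optimal: for a positive elliptic operator and negative linear coupling, we give a system just above this threshold that no input can stabilize. A second criterion allows strong linear coupling when the nonlinearities are small relative to the spectral gaps.
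\end{abstract}

\section{Introduction}

Parabolic--elliptic systems describe diffusion in a field that adjusts instantaneously. Eliminating the field leaves a nonlocal term, which may create modes that a boundary input cannot reach. In the linear case, Alalabi and Morris \cite{AM} designed backstepping controllers and observers under a small-gain condition. Wang and Fridman \cite{WF1} obtained every decay rate with one input and one measurement when the eigenvalues are simple, and treated further linear cases with two inputs \cite{WF1,WF2}. Fenza, Labbadi and Ouzahra \cite{FLO} extended the design of \cite{AM} to globally Lipschitz nonlinearities, under a condition that limits the Lipschitz constants, the linear instability and the decay rate together.

For a single semilinear heat equation, the designs of \cite{KK,LP,KF} also restrict the size of the nonlinearity. The preprint \cite{LZHP} addresses arbitrary Lipschitz constants, using interior sensors whose number grows with the constant. Open-loop null controllability of some semilinear parabolic--elliptic systems by distributed controls is proved in \cite{FLM}.

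Our first contribution is a coupling condition, essentially $\kappa\lesssim\exp(-\sqrt{2M_1})$, under which state feedback, state estimation and output feedback are all possible at every exponential rate. It requires the reaction term to act pointwise, and it involves neither the linear reaction coefficient nor the rate. Our second contribution is an example showing that the exponent $\sqrt{2M_1}$ is asymptotically exact. We also give a spectral criterion that contains the condition of \cite[Theorem~5]{FLO}. In exchange, our controllers use the nonlinearities and solve optimization problems, whereas the state feedback of \cite{FLO} is linear and explicit. Their horizon and dimension are obtained by a compactness argument.

Standard Carleman estimates for time-dependent potentials produce the exponent $M_1^{2/3}$ (see \cite{DZZ}), so a different tool is needed. We use the Lyapunov functionals of Zelenyak and Matano \cite{Z,Ma}, with a homogeneous weight cut off at the size of the coupling term, to exclude motions that are invisible at the boundary. The passage from this fact to a controller adapts known ideas: weak observability \cite{TWX}, linearization and a fixed point \cite{FPZ}, and moving-horizon estimation \cite{MM}.

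The system is that of \cite{FLO}. For $x\in(0,1)$ and $t>0$,
\begin{gather}
u_t=u_{xx}-\rho u+f_1(u)+\alpha v+f_2(v),\label{s1}\\
0=v_{xx}-\gamma v+\beta u+f_3(u),\label{s2}\\
u_x(0,t)=0,\quad u_x(1,t)=\omega(t),\quad v_x(0,t)=v_x(1,t)=0,\label{s3}\\
u(\cdot,0)=u_0.\label{s4}
\end{gather}
All quantities are real, $\omega$ is the input and $u(1,t)$ is the measurement. The initial value of $v$ is determined by \eqref{s2}.

\section{Main results}

\subsection{Boundary control for \eqref{s1}--\eqref{s4}}

Let $H=L^2(0,1)$, with norm $\|\cdot\|$, and let $\Delta$ be the Neumann Laplacian.

\begin{assumption}\label{A1}
We have $\gamma\ne-(n\pi)^2$ for all integers $n\ge0$. Each $f_i:H\to H$ is globally Lipschitz with constant $M_i$, and $f_i(0)=0$.
\end{assumption}

Put
\[
R=(\gamma-\Delta)^{-1},\qquad r=\|R\|,\qquad \kappa=(|\alpha|+M_2)(|\beta|+M_3).
\]
Then $v=R(\beta u+f_3(u))$ is a Lipschitz function of $u$, so it suffices to estimate $u$. By standard theory, for $u_0\in H$ and $\omega\in L^2(0,T)$ there is a unique weak solution in $C([0,T];H)\cap L^2(0,T;H^1)$, and it depends on $(u_0,\omega)$ in a globally Lipschitz way. For $\theta\in\{0,1\}$ and $s\in\mathbb R$, define
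\begin{gather*}
A_\theta=\Delta-\rho+\theta\alpha\beta R,\qquad L_\theta=M_1+r(\kappa-\theta|\alpha\beta|),\\
\delta_\theta(s)=\min\{\|(A_\theta-s)\phi\|:\ \phi\in\mathcal D(\Delta),\ \phi(1)=0,\ \|\phi\|=1\}.
\end{gather*}
The minimum exists by compact embedding, and $\delta_\theta$ is $1$-Lipschitz. Fix a decay rate $\sigma>0$.

\begin{assumption}\label{A2}
At least one of the following holds.
\begin{itemize}
\item[(a)] The map $f_1$ acts pointwise through an $M_1$-Lipschitz function $\mathbb R\to\mathbb R$, and
\begin{equation}\label{main}
r\kappa\le \ee^{-D},\qquad D:=\max\{8,\sqrt{2M_1+1}\}.
\end{equation}
\item[(b)] For some $\theta\in\{0,1\}$, we have $\delta_\theta(s)>L_\theta$ for all $s\ge-\sigma$.
\end{itemize}
\end{assumption}

Case (a) is our main concern. It does not involve $\rho$ or $\sigma$. In both cases we write \eqref{s1} as
\begin{equation}\label{red}
u_t=Au+f(u)+Q(u),
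\end{equation}
with the boundary conditions \eqref{s3}, where $f$ is pointwise and $M_f$-Lipschitz and $Q:H\to H$ is $q$-Lipschitz:
\begin{itemize}
\item in case (a), $A=A_0$, $f=f_1$, $M_f=M_1$, $Q(u)=\alpha v+f_2(v)$ and $q=r\kappa$;
\item in case (b), $A=A_\theta$, $f=0$, $M_f=0$, $Q(u)=f_1(u)+\alpha v+f_2(v)-\theta\alpha\beta Ru$ and $q=L_\theta$.
\end{itemize}
An \emph{error trajectory} is a mild solution, with homogeneous Neumann conditions, of
\begin{equation}\label{err}
e_t=Ae+g_1+g_2,\qquad |g_1|\le M_f|e|\ \text{a.e.},\qquad \|g_2(t)\|\le q\|e(t)\|\ \text{a.e.}
\end{equation}
The difference of two solutions with the same input is an example. An error trajectory is \emph{silent} if $e(1,t)=0$ for almost all $t$. The positive results rest on the following statement.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, every silent error trajectory on $(-\infty,0]$ with $\|e(t)\|=O(\ee^{\sigma|t|})$ satisfies $e(0)=0$.
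\end{proposition}

Given $T>0$ and an integer $m$, let $U\subset L^2(0,T)$ consist of the functions that are constant on each of $m$ equal subintervals. Let $\Pi$ be the orthogonal projection onto $U$, and $|\cdot|$ the norm of $L^2(0,T)$. For the solution with initial state $z$ and input $w\in L^2(0,T)$, put
\[
\Phi(z,w)=u(\cdot,T),\qquad \Gamma(z,w)=\Pi u(1,\cdot),\qquad\text{and let}\quad \vartheta=\tfrac14\ee^{-\sigma T}.
\]
Constants $C$ may depend on the system and on $\sigma$, but in the theorems they never depend on the initial data.

\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, there are $T$, $m$ and $K$ such that
\begin{equation}\label{ctrl}
\min\{\|\Phi(z,w)\|:\ w\in U,\ |w|\le K\|z\|\}\le\vartheta\|z\|\qquad\text{for all }z\in H.
\end{equation}
If, for each $j\ge0$, the input $\omega(jT+\cdot)$ is a minimizer for $z=u(\cdot,jT)$, then
\[
\|u(\cdot,t)\|+\|v(\cdot,t)\|\le C\ee^{-\sigma t}\|u_0\|\qquad(u_0\in H,\ t\ge0).
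\]
\end{theorem}

The exponent in \eqref{main} cannot be lowered by any fixed factor.

\begin{theorem}\label{T2}
For each $\gamma>0$ there are $C_\gamma,\kappa_0>0$ with the following property. Let $f_2=f_3=0$, $\alpha\beta=-\kappa$ with $0<\kappa\le\kappa_0$, and $f_1(u)=M_1|u|$, where
\[
M_1\ge\tfrac12\log^2(1/\kappa)+C_\gamma\log^{3/2}(1/\kappa),\qquad \rho\le M_1/2.
\]
Then for every nonzero $u_0\ge0$ there is $c>0$ such that $\|u(\cdot,t)\|\ge c\,\ee^{M_1t/4}$ for all $t\ge0$ and all $\omega\in L^2_{\rm loc}[0,\infty)$.
\end{theorem}

Fix $\gamma>0$, $\rho$ and $\sigma$. Let $M^*(\kappa)$ be the supremum of the numbers $M$ such that every system with pointwise $f_1$, $M_1\le M$ and coupling gain at most $\kappa$ is globally stabilizable at rate $\sigma$. Since $r=1/\gamma$, the two theorems give, for small $\kappa$,
\begin{equation}\label{law}
\tfrac12\log^2(\gamma/\kappa)-\tfrac12\ \le\ M^*(\kappa)\ \le\ \tfrac12\log^2(1/\kappa)+C_\gamma\log^{3/2}(1/\kappa).
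\end{equation}

We next make case (b) explicit. The eigenvalues of $A_1$ are $\mu_n=-\rho-(n\pi)^2+\alpha\beta/(\gamma+(n\pi)^2)$, $n\ge0$. For $c_1>0$, let $\mathcal T$ be the backstepping transformation used in \cite{AM,FLO}; see \cite[Chapter~4]{KS}. Both $\mathcal T-I$ and $\mathcal T^{-1}-I$ are Volterra operators with smooth kernels. Moreover, $\mathcal T$ is a bijection of $\{y\in H^2:y'(0)=0\}$, on which $\mathcal T(y'')=(\mathcal Ty)''-c_1\mathcal Ty$.

\begin{proposition}\label{P2}
Under Assumption \ref{A1}, case (b) holds in each of the following situations.
\begin{itemize}
\item[(i)] The gap $g=\inf_{i\ne n}|\mu_i-\mu_n|$ is positive and $L_1\le g/5$. Here $\rho$ and $\sigma$ are arbitrary.
\item[(ii)] $\sigma\le c_1+\rho-(M_1+r\kappa)(1+N_{c_1})^2$, where $N_{c_1}$ bounds $\|\mathcal T-I\|$ and $\|\mathcal T^{-1}-I\|$.
\end{itemize}
\end{proposition}

\begin{remark}
Theorem~5 of \cite{FLO} asserts the rate $K_1=c_1+\rho-(M_1+\kappa)(1+N_{c_1})^2$ when this is positive. Its proof uses $r\le1$ and that $N_{c_1}$ bounds the kernels. Read in this way, its hypothesis and rate are covered by (ii). The formula for $N_{c_1}$ printed in \cite{FLO} has $\sqrt{2/c_1}$ where \cite{AM} has $\sqrt{c_1/2}$. Taken literally, it would allow $K_1>0$ for every system, which Theorem \ref{T2} rules out.

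For $\rho\le0$, testing $\delta_0(-\rho)$ with $1+\cos\pi x$ shows that (ii) forces $M_1<\pi^2/\sqrt3$, however weak the coupling is. Case (a) has no such ceiling.
\end{remark}

\begin{remark}
The pointwise structure in (a) is essential. Suppose that $f_2=f_3=0$ and $\delta_1(s)\le M_1$ for some $s>-\sigma$, with minimizer $\phi$. The nonlocal map $f_1(u)=-\ip{u}{(A_1-s)\phi}\phi$ gives $\frac{d}{dt}\ip u\phi=s\ip u\phi$ for every input, so the rate $\sigma$ is impossible. This is the usual distance-to-uncontrollability argument \cite{E}.
\end{remark}

\subsection{State observer for \eqref{s1}--\eqref{s4}}

We keep the constants $T,m,K$ chosen in the proof of Theorem \ref{T1}. Let $w_j=\omega(jT+\cdot)$ and $y_j=\Pi u(1,jT+\cdot)$, so that $y_j$ consists of $m$ averages of the measurement. Starting from any $\hat z_0\in H$, choose $\zeta_j\in H$ at which
\begin{equation}\label{cost}
\vartheta\|\zeta-\hat z_j\|+K|\Gamma(\zeta,w_j)-y_j|
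\end{equation}
is at most twice its infimum, and set $\hat z_{j+1}=\Phi(\zeta_j,w_j)$. If the infimum is zero, it is attained at $\hat z_j$. On $[jT,(j+1)T)$, let $(\hat u,\hat v)$ solve \eqref{s1}--\eqref{s3} with $\hat u(\cdot,jT)=\hat z_j$.

\begin{theorem}\label{T3}
Under Assumptions \ref{A1} and \ref{A2}, uniformly in $\omega\in L^2_{\rm loc}[0,\infty)$,
\[
\|(u-\hat u)(\cdot,t)\|+\|(v-\hat v)(\cdot,t)\|\le C\ee^{-\sigma t}\|u_0-\hat z_0\|.
\]
\end{theorem}

\subsection{Output feedback control laws}

Let $P_N$ be the orthogonal projection onto $H_N=\operatorname{span}\{\cos n\pi x:0\le n\le N\}$. Let $\Phi_N,\Gamma_N$ be the analogues of $\Phi,\Gamma$ for the Galerkin approximation of \eqref{red} in $H_N$. The controller has state $\hat z_j\in H_N$ and is defined by
\begin{equation}\label{of}
\begin{aligned}
\omega(jT+\cdot)=w_j&\in\operatorname{argmin}\{\|\Phi_N(\hat z_j,w)\|:\ w\in U,\ |w|\le K\|\hat z_j\|\},\\
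\zeta_j&\in\operatorname{argmin}\{\vartheta\|\zeta-\hat z_j\|+K|\Gamma_N(\zeta,w_j)-y_j|:\ \zeta\in H_N\},\\
\hat z_{j+1}&=\Phi_N(\zeta_j,w_j).
\end{aligned}
\end{equation}
Both minima exist by continuity and compactness of sublevel sets. Any rule may be used to break ties.

\begin{theorem}\label{T4}
Under Assumptions \ref{A1} and \ref{A2}, for all sufficiently large $N$, the closed loop \eqref{s1}--\eqref{s4}, \eqref{of} has a unique global solution for each $(u_0,\hat z_0)\in H\times H_N$, and
\[
\|u(\cdot,t)\|+\|v(\cdot,t)\|+\|\hat z_{\lfloor t/T\rfloor}\|\le C\ee^{-\sigma t}(\|u_0\|+\|\hat z_0\|).
\]
In particular, \eqref{law} also holds for stabilization by output feedback.
\end{theorem}

\section{Proof of the main results}

Four lemmas are stated and proved in the Appendix. Proposition \ref{P1} uses only Lemmas \ref{L1} and \ref{L2}, and it implies Lemma \ref{L3}.

\subsection{Proof of Proposition \ref{P1}}

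\begin{proof}
Suppose that $e(0)\ne0$. Then $e(t)\ne0$ for all $t\le0$, by Gronwall's inequality. In case (b), Lemma \ref{L1} gives $s^*\ge-\sigma$ with $\delta_\theta(s^*)\le L_\theta$, a contradiction.

Consider case (a). Multiplying $e$ by $\ee^{\rho t}$, we may assume $\rho=0$; the trajectory still grows at most exponentially as $t\to-\infty$. Put
\[
M=D^2/2\ge32,\qquad \eps=\ee^{-D}.
\]
Then $q\le\eps$ and $M_1+\eps\le M$.

\textbf{Step 1: A rough frequency bound.}
If $\phi\in\mathcal D(\Delta)$, $\phi(1)=0$ and $k>0$, then
\[
\phi(x)=\frac1k\int_x^1\sin(k(y-x))\,(\phi''+k^2\phi)(y)\,dy.
\]
The Cauchy--Schwarz inequality gives $\delta_0(-k^2)\ge\sqrt2\,k$. Lemma \ref{L1} therefore yields $s^*\ge-M^2/2$, and its last assertion applies to every $s<-M^2/2$. With the energy identity, we obtain
\begin{equation}\label{rough}
\|e_x\|^2\le\tfrac12M^2\|e\|^2,\qquad -\tfrac12M^2-M\le(\log\|e\|)'\le M.
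\end{equation}

\textbf{Step 2: The norm cannot fall quickly.}
Consider the property
\begin{equation}\label{Hk}
\|e(t)\|\ge \ee^{-D/2}\ee^{-k^2(t-t')}\|e(t')\|\qquad\text{for all }t'\le t\le0.
\end{equation}
By \eqref{rough}, it holds for $k^2=M^2/2+M$. We show that if it holds for some $k^2\in[3M,M^2/2+M]$, then it holds with $k^2-1/5$ in place of $k^2$. After finitely many steps, it then holds for $k^2=3M$.

Set
\[
z=\ee^{k^2t}e,\qquad \lambda(t)=k\eps\sup_{t'\le t}\|z(t')\|,\qquad p=\min\{1,\sqrt6\,k/M\},\qquad Y=(k\|z\|)^p.
\]
We have $pD\ge6$, since $k^2\ge3M$ and $D\ge8$. By \eqref{Hk}, $Y$ is bounded on $(-\infty,0]$, and
\[
\lambda\ge k\eps\|z\|,\qquad \lambda^p\le \ee^{-pD/2}Y\le Y/20.
\]
The function $\lambda$ is nondecreasing and locally Lipschitz. Apply Lemma \ref{L2} with $b=M$ and $d=\ee^{k^2t}g_2$, so that $\|d\|/\lambda\le1/k$. Writing $\psi=E^{p/2}$ and $\Psi=\max_x\psi\ge Y$, and using $p/k\le\sqrt6/M$, we get
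\[
p^2V'\le-\|\psi_x\|^2+\frac32\|\psi\|^2+\frac{3}{2M^2}\Psi^2.
\]
Since $z(1,t)=z_x(1,t)=0$, we have $\psi(1,t)=\lambda^p\le\Psi/20$. Hence $\Psi\le\frac{20}{19}\|\psi_x\|$. Poincar\'e's inequality for $\psi-\psi(1,t)$ then gives $\|\psi\|\le(\frac1{19}+\frac2\pi)\|\psi_x\|\le0.69\|\psi_x\|$. Consequently
\begin{equation}\label{diss}
p^2V'\le-0.28\|\psi_x\|^2\le-\tfrac14Y^2.
\end{equation}
The definition of $V$, Jensen's inequality and \eqref{rough} give
\[
-\frac{1.0025}{2p}Y^2\le-\frac{Y^2+\lambda^{2p}}{2p}\le V\le\tfrac12\lambda^{2p-2}\|z_x\|^2\le CY^2.
\]
Thus $V$ is bounded, and \eqref{diss} shows that $J(t)=\int_{-\infty}^tY^2$ is finite. So $Y$, and with it $V$, tends to zero along a sequence of times tending to $-\infty$. Integrating \eqref{diss} from these times yields
\[
J\le-4p^2V\le2.005\,pY^2=2.005\,pJ'.
\]
On the other hand, $(\log Y^2)'\le2p(k^2+M)$ implies $J\ge Y^2/(2p(k^2+M))$. Therefore, for $t'\le t\le0$,
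\begin{equation}\label{grow}
Y(t)^2\ge\frac{\ee^{(t-t')/(2.005p)}}{4.01\,p^2(k^2+M)}\,Y(t')^2.
\end{equation}
The denominator is at most $\ee^{pD}$:
\begin{itemize}
\item If $p<1$, put $\xi=k/\sqrt{3M}\ge1$. Then $pD=6\xi$, and the denominator is at most $289\,\xi^4\le \ee^{6\xi}$.
\item If $p=1$, it is at most $4.01(D^4/8+D^2)\le \ee^D$, because $D\ge8$.
\end{itemize}
Raising \eqref{grow} to the power $1/(2p)$ gives $\|z(t)\|\ge \ee^{-D/2}\ee^{(t-t')/5}\|z(t')\|$, as required.

\textbf{Step 3: The sharp estimate.}
Define
\[
h(t)=\sup_{t'\le t}\ee^{-3M(t-t')}\|e(t')\|,\qquad \mu=h'/h,\qquad z=e/h.
\]
Step 2 gives $\ee^{-D/2}\le\|z\|\le1$. The function $\ee^{3Mt}h(t)$ is the running supremum of $\ee^{3Mt}\|e(t)\|$. Hence, by \eqref{rough}, $-3M\le\mu\le M$ almost everywhere, and $\mu=-3M$ wherever $\|z\|<1$.

Now take $k=D$, so that $k^2=2M$ and
\[
z_t=z_{xx}+k^2z+\bigl(g_1/h-(\mu+2M)z\bigr)+g_2/h.
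\]
Apply Lemma \ref{L2} with $p=0$, $\lambda=\eps$, $b=M+|\mu+2M|$ and $d=g_2/h$, so that $\|d\|\le\eps$. The function $\sqrt E$ equals $\eps$ at $x=1$, and its maximum is at least $D\|z\|>\eps$. Thus
\[
V'\le-\log^2\frac{D\|z\|}{\eps}+\frac{b^2}{4D^2}+\frac14.
\]
When $\|z\|=1$ we have $b\le4M=2D^2$, so
\[
V'\le-(D+\log D)^2+D^2+\tfrac14\le-1.
\]
When $\|z\|<1$ we have $b=2M=D^2$, so
\[
V'\le-(D/2+\log D)^2+D^2/4+\tfrac14\le-1.
\]
But $z$ is bounded in $H^1$ by \eqref{rough}, and $\lambda$ is a positive constant. Hence $V$ is bounded on $(-\infty,0]$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\begin{proof}
Take $T,m,K$ from Lemma \ref{L3}, and fix $z\in H$ and $\eta>0$.

\textbf{Step 1: A linear problem.}
For $w\in U$, let $u$ be the solution with data $(z,w)$, and define
\[
B(t)\phi=\frac{f(u)u}{u^2+\eta^2}\,\phi+\frac{\ip u\phi}{\|u\|^2+\eta^2}\,Q(u).
\]
The multiplier is bounded by $M_f$, the rank-one operator has norm at most $q$, and
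\begin{equation}\label{res}
\|f(u)+Q(u)-B(t)u\|\le(M_f+q)\eta/2.
\end{equation}
The solution of $y_t=Ay+B(t)y$ with initial state $z$ and boundary input $w'\in U$ has the form $y(T)=Sz+Gw'$, with $S$ and $G$ bounded and linear. The solution of $e_t=Ae+B(T-t)^*e$, $e(0)=\phi$, is an error trajectory. Duality gives $S^*\phi=e(T)$ and $G^*\phi=\Pi e(1,T-\cdot)$. Time reflection commutes with $\Pi$, so Lemma \ref{L3} gives
\[
\|S^*\phi\|^2\le I(\phi):=\vartheta^2\|\phi\|^2+K^2|G^*\phi|^2.
\]
Choose $\phi=(\vartheta^2+K^2GG^*)^{-1}Sz$ and $w'=-K^2G^*\phi$. Then $Sz+Gw'=\vartheta^2\phi$ and $I(\phi)=\ip z{S^*\phi}\le\|z\|I(\phi)^{1/2}$. Hence
\[
|w'|\le K\|z\|,\qquad\|Sz+Gw'\|\le\vartheta\|z\|.
\]

\textbf{Step 2: A fixed point.}
If $w_n\to w$, the corresponding solutions converge in $C([0,T];H)$. The operators $B_n(t)$ are uniformly bounded and converge strongly for each $t$. By Gronwall's inequality and $\dim U<\infty$, we get $S_nz\to Sz$ and $G_n\to G$ in norm. Thus $w\mapsto w'$ is continuous, and Brouwer's theorem gives a fixed point in $\{|w|\le K\|z\|\}$. At this point \eqref{res} yields $\|\Phi(z,w)\|\le\vartheta\|z\|+C\eta$. Letting $\eta\to0$ proves \eqref{ctrl}.

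In closed loop, $\|u(\cdot,jT)\|\le\vartheta^j\|u_0\|$, and $\|u(\cdot,t)\|\le C\|u(\cdot,jT)\|$ on $[jT,(j+1)T]$. The decay estimate follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\begin{proof}
In the spirit of Kaplan's method \cite{Ka}, we test the equation against a nonnegative function, here chosen to vanish at the actuator. The constants in Step 1 depend only on $\gamma$.

\textbf{Step 1: The test function.}
For $\nu\ge4$, let $a=\nu^{-1/2}$ and
\[
\phi=\cosh(\nu\xi)-1,\qquad
\xi(x)=\begin{cases}1-\dfrac a2-\dfrac{x^2}{2a},&0\le x\le a,\\[1ex] 1-x,&a\le x\le1.\end{cases}
\]
Then $\phi\in\mathcal D(\Delta)$ is nonincreasing, $\phi(1)=0$, and $\phi(x)\ge\nu^2(1-x)^2/8$. We have
\[
\phi''=\nu^2(\xi')^2(\phi+1)+\nu\xi''\sinh(\nu\xi).
\]
On $(a,1)$ this equals $\nu^2(\phi+1)$. On $(0,a)$ we have $\xi\ge1/2$, so $\nu^2\le8\phi$ and $\sinh(\nu\xi)\le2\phi$. Hence, almost everywhere,
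\begin{equation}\label{phi}
-3\nu^{3/2}\phi\le\phi''-\nu^2\le\nu^2\phi.
\end{equation}
Let $\psi=R\phi$. Then
\[
\psi(1)=\frac{\int_0^1\cosh(\sqrt\gamma\,y)\phi(y)\,dy}{\sqrt\gamma\sinh\sqrt\gamma},\qquad
\frac{\sinh(\nu-\sqrt\nu)}{\nu}-1\le\int_0^1\phi\le \ee^\nu.
\]
So $\log(\psi(1)/\nu^2)=\nu+O(\sqrt\nu)$. By continuity, for small $\kappa$ we can choose $\nu$ with $\kappa\psi(1)=\nu^2$, and then $\nu=\log(1/\kappa)+O(\log^{1/2}(1/\kappa))$. Solving $\psi''=\gamma\psi-\phi$ from $x=1$ gives
\[
\kappa\psi(x)=\nu^2\cosh(\sqrt\gamma(1-x))-\kappa\int_x^1\frac{\sinh(\sqrt\gamma(y-x))}{\sqrt\gamma}\,\phi(y)\,dy.
\]
The monotonicity and the lower bound of $\phi$ imply $|\kappa\psi-\nu^2|\le C\phi$. With $b=3\nu^{3/2}+C$, \eqref{phi} yields
\[
-b\phi\le\phi''-\kappa R\phi\le(\nu^2+b)\phi.
\]

\textbf{Step 2: Growth for every input.}
For suitable $C_\gamma$ and $\kappa_0$, the hypothesis gives $M_1\ge\nu^2/2+b$ and $b\le M_1/4$. Therefore
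\[
|\phi''-\kappa R\phi-(M_1-b)\phi|\le M_1\phi.
\]
Since $\phi(1)=\phi'(1)=\phi'(0)=0$, there are no boundary terms in
\[
\frac d{dt}\ip u\phi=\ip u{\phi''-\kappa R\phi-\rho\phi}+M_1\ip{|u|}\phi\ge(M_1-b-\rho)\ip u\phi.
\]
As $M_1-b-\rho\ge M_1/4$, the claim holds with $c=\ip{u_0}\phi/\|\phi\|>0$.
\end{proof}

\subsection{Proof of Proposition \ref{P2}}

\begin{proof}
(i) Let $\phi$ attain $\delta=\delta_1(s)$, and let $a_i$ be its coefficients in the orthonormal cosine basis. Let $\mu_n$ be an eigenvalue nearest to $s$. The others are at distance at least $g/2$ from $s$ and are $g$-separated. Hence
\[
\sum_{i\ne n}a_i^2\le\frac{4\delta^2}{g^2},\qquad
\sum_{i\ne n}\frac1{|\mu_i-s|^{2}}\le\frac2{g^2}\sum_{j\ge0}\frac1{(j+\frac12)^2}=\frac{\pi^2}{g^2}.
\]
The condition $\phi(1)=0$ gives $|a_n|\le\sqrt2\sum_{i\ne n}|a_i|\le\sqrt2\,\pi\delta/g$. Thus $1\le(4+2\pi^2)\delta^2/g^2$, and $\delta>g/5$.

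(ii) Let $s\ge-\sigma$ and let $\phi$ attain $\delta_0(s)$. Uniqueness for the Cauchy problem at $x=1$ gives $\delta_0(s)>0$, so we may assume $L_0>0$. Then $a:=s+c_1+\rho\ge L_0(1+N_{c_1})^2>0$. The function $y=\mathcal T^{-1}(a-\Delta)^{-1}\mathcal T\phi$ satisfies $(s+\rho)y-y''=\phi$ and $y'(0)=0$. A Volterra operator has no nonzero eigenvalue, so $\|\mathcal T\phi\|<1+N_{c_1}$, and $\|y\|<(1+N_{c_1})^2/a\le1/L_0$. Integration by parts now gives
\[
1=\ip y{(s+\rho-\Delta)\phi}<\delta_0(s)/L_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T3}}

\begin{proof}
Put $z_j=u(\cdot,jT)$ and $\eta_j=\|z_j-\hat z_j\|$. Lemma \ref{L3} and the triangle inequality give, for every $\zeta\in H$,
\begin{equation}\label{step}
\|z_{j+1}-\Phi(\zeta,w_j)\|\le\vartheta\eta_j+\vartheta\|\zeta-\hat z_j\|+K|\Gamma(\zeta,w_j)-y_j|.
\end{equation}
The cost \eqref{cost} equals $\vartheta\eta_j$ at $\zeta=z_j$. Hence $\eta_{j+1}\le3\vartheta\eta_j\le \ee^{-\sigma T}\eta_j$. On $[jT,(j+1)T)$ the error is at most $C\eta_j$.
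\end{proof}

\subsection{Proof of Theorem \ref{T4}}

\begin{proof}
The input $w_j$ is fixed at time $jT$, so the solution is constructed uniquely, one interval at a time. Define $z_j$ and $\eta_j$ as above. Write $O_N$ for any quantity bounded by $CN^{-1/2}(\|z_j\|+\eta_j)$, with $C$ independent of $j$, $N$ and the data.

By \eqref{ctrl} and Lemma \ref{L4}, $\|\Phi(\hat z_j,w_j)\|\le\vartheta\|\hat z_j\|+O_N$. Since $\Phi$ is Lipschitz, there is $C_0>0$, independent of $N$, such that
\[
\|z_{j+1}\|\le\vartheta\|z_j\|+C_0\eta_j+O_N.
\]
Testing with $\zeta=P_Nz_j$ shows that the second minimum in \eqref{of} is at most $\vartheta\eta_j+O_N$. In particular $\|\zeta_j\|\le C(\|z_j\|+\eta_j)$. Lemma \ref{L4} and \eqref{step} then give
\[
\eta_{j+1}\le2\vartheta\eta_j+O_N.
\]
Thus $W_j=\|z_j\|+(C_0/\vartheta)\eta_j$ satisfies $W_{j+1}\le(3\vartheta+CN^{-1/2})W_j\le \ee^{-\sigma T}W_j$ for large $N$. Finally, $\|\hat z_j\|$, $|w_j|$ and the norm of $u$ on $[jT,(j+1)T]$ are all at most $CW_j$.
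\end{proof}

\section{Conclusions}

For a pointwise reaction term and fixed $\gamma>0$, the largest Lipschitz constant that one boundary input can always handle is asymptotic to $\frac12\log^2(1/\kappa)$ as the coupling gain $\kappa$ tends to zero. To leading order, this threshold is the same for every fixed $\rho$ and decay rate, and for state and output feedback. Our obstruction uses $\alpha\beta<0$. We do not know whether one exists for linear coupling with $\alpha\beta>0$ and $\gamma>0$. Explicit bounds on $T$, $m$, $K$ and $N$ also remain to be found.

\appendix

\subsection{Useful results}

We use the standard energy and smoothing estimates for \eqref{err}. For $0<t_0<T$, the norms of an error trajectory on $[0,T]$ in
\begin{equation}\label{reg}
C([0,T];H)\cap L^2(0,T;H^1)\quad\text{and}\quad H^1(t_0,T;H)\cap L^2(t_0,T;\mathcal D(\Delta))\subset C([t_0,T];H^1)
\end{equation}
are at most $C(t_0,T)\|e(0)\|$.

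\begin{lemma}\label{L1}
Let $A=A_\theta$ and $L\ge M_f+q$. Let $e$ be a silent error trajectory on $(-\infty,0]$ with $e(0)\ne0$, growing at most exponentially as $t\to-\infty$. Then
\[
s^*=\sup\{s:\ \|e(t)\|=O(\ee^{st})\text{ as }t\to-\infty\}
\]
is finite and $\delta_\theta(s^*)\le L$. If $s<s^*$ and $\delta_\theta(s)\ge L$, then $\ip{Ae}e\ge s\|e\|^2$ for all $t\le0$, in the sense of quadratic forms.
\end{lemma}

The next functional is an instance of the construction in \cite{Z,Ma}, with an added level $\lambda$.

\begin{lemma}\label{L2}
Let $k>0$ and $0\le p\le1$. On a compact time interval $I$, let $\lambda$ be positive, nondecreasing and Lipschitz. Let $z\in H^1(I;H)\cap L^2(I;\mathcal D(\Delta))$ satisfy
\[
z_t=z_{xx}+k^2z+g,\qquad |g|\le b(t)|z|+|d|,
\]
where $b\in L^\infty(I)$ and $d\in L^2(I;H)$. Put $c=(k^2z^2+\lambda^2)^{1/2}$, $E=z_x^2+c^2$ and
\[
V=\int_0^1\mathcal L(z,z_x,\lambda)\,dx,\qquad
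\mathcal L(z,P,\lambda)=\int_0^P(P-\xi)(\xi^2+c^2)^{p-1}d\xi-\frac{c^{2p}}{2p},
\]
with $\log c$ in place of $c^{2p}/(2p)$ when $p=0$. Then $V$ is absolutely continuous and, almost everywhere,
\[
V'\le-\int_0^1E^p\Bigl[\bigl(\partial_x\log\sqrt E\bigr)^2-\frac{b^2}{4k^2}-\frac{d^2}{4\lambda^2}\Bigr]dx.
\]
\end{lemma}

\begin{lemma}\label{L3}
Under Assumptions \ref{A1} and \ref{A2}, there are $T,m,K$ such that every error trajectory on $[0,T]$ satisfies
\[
\|e(T)\|^2\le\vartheta^2\|e(0)\|^2+K^2|\Pi e(1,\cdot)|^2,\qquad\vartheta=\tfrac14\ee^{-\sigma T}.
\]
\end{lemma}

\begin{lemma}\label{L4}
For fixed $T$, all $N\ge1$, $z\in H$ and $w\in L^2(0,T)$,
\[
\|\Phi(z,w)-\Phi_N(P_Nz,w)\|+|\Gamma(z,w)-\Gamma_N(P_Nz,w)|\le CN^{-1/2}(\|z\|+|w|).
\]
\end{lemma}

\subsection{Proof of lemmas}

\subsubsection{Proof of Lemma \ref{L1}}
The energy identity bounds $(\log\|e\|)'$ from above, so $s^*$ is finite. For $s<s^*$, the function $z=\ee^{-st}e$ tends to zero exponentially in $H^1$ as $t\to-\infty$, by \eqref{reg}. Suppose that $\delta:=\delta_\theta(s)\ge L$. Since $z$ is silent, $X:=\|(A-s)z\|\ge\delta\|z\|$ almost everywhere, and
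\[
\frac d{dt}\ip{(A-s)z}z\ge2X(X-L\|z\|)\ge2\delta(\delta-L)\|z\|^2.
\]
Thus $\ip{(A-s)z}z\ge2\delta(\delta-L)J$, where $J(t)=\int_{-\infty}^t\|z\|^2$. This proves the last assertion.

Suppose now that $\delta_\theta(s^*)>L$. Since $A$ is bounded above, we get $J\le CJ'$ with one constant $C$ for all $s<s^*$ close to $s^*$. Hence $J(t)=O(\ee^{t/C})$. The energy estimate on $[t-1,t]$ gives $\|z(t)\|^2=O(J(t))$. Therefore $s^*\ge s+1/(2C)$, which is false for $s$ close to $s^*$. \qed

\subsubsection{Proof of Lemma \ref{L2}}
Let $h(\xi)=(\xi^2+c^2)^{p-1}$. Since $\xi\,\partial_zh=k^2z\,\partial_\xi h$, we have
\[
\mathcal L_{PP}=h(P),\qquad
\mathcal L_z-P\mathcal L_{zP}=-\int_0^P\xi\,\partial_zh\,d\xi-k^2z\,h(0)=-k^2z\,h(P).
\]
Also $\mathcal L_P=0$ at $P=0$, and $\mathcal L_\lambda\le0$ because $p\le1$. Put $W=z_{xx}+k^2z$. For smooth $z$ with Neumann conditions, integration by parts gives
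\[
V'=-\int_0^1E^{p-1}Wz_t\,dx+\lambda'\int_0^1\mathcal L_\lambda\,dx.
\]
As $\lambda$ is bounded below, $E^{p-1}$ is bounded and $|\mathcal L|+|\mathcal L_\lambda|\le C(1+z^2+P^2)$. So the time-integrated identity is continuous in $z\in H^1(I;H)\cap L^2(I;\mathcal D(\Delta))$, and it extends to this space by density. Hence
\[
V'\le-\int_0^1E^{p-1}(W^2+Wg)\,dx.
\]
Now $\partial_x\log\sqrt E=z_xW/E$ and $E=z_x^2+c^2$, so
\[
\frac{W^2+Wg}{E}=\bigl(\partial_x\log\sqrt E\bigr)^2+\Bigl(\frac{cW}E+\frac g{2c}\Bigr)^2-\frac{g^2}{4c^2}.
\]
The Cauchy--Schwarz inequality gives $g^2/c^2\le b^2/k^2+d^2/\lambda^2$, and the result follows. \qed

\subsubsection{Proof of Lemma \ref{L3}}
We first record a compactness property. Consider error trajectories on $[0,T]$ with bounded initial values. By \eqref{reg} and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $[0,1]\times[t_0,T]$ for each $t_0>0$, and therefore in $L^2(0,T;H)$. We may assume that the initial values, the traces at $x=1$ and the terms $g_1,g_2$ converge weakly. The inequalities $M_f|e|\pm g_1\ge0$ pass to the limit, and so does $\int_I\|g_2\|^2\le q^2\int_I\|e\|^2$ for each subinterval $I$. Thus the limit is an error trajectory, whose initial value is the weak limit of the initial values.

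We claim that, for some integer $n$, every silent error trajectory on $[-n,0]$ satisfies
\[
\|e(0)\|\le\tfrac12\max_{1\le j\le n}\ee^{-\sigma j}\|e(-j)\|.
\]
Otherwise there are silent $e_n$ with $\|e_n(0)\|=1$ and $\|e_n(-j)\|\le2\ee^{\sigma j}$ for $j\le n$. A diagonal limit then contradicts Proposition \ref{P1}.

For a silent trajectory starting at time $0$, the numbers $a_j=\ee^{\sigma j}\|e(j)\|$ therefore satisfy $a_j\le\frac12\max\{a_{j-1},\dots,a_{j-n}\}$ for $j\ge n$. So $a_j\le C2^{-j/n}a_0$, and we can fix an integer $T$ such that $\|e(T)\|\le\frac12\vartheta\|e(0)\|$ for all silent trajectories on $[0,T]$.

Suppose that the lemma fails for this $T$ and every $m$, with $K=m$, and write $\Pi_m$ for $\Pi$. Then there are error trajectories $e_m$ with
\[
\|e_m(0)\|=1,\qquad\|e_m(T)\|>\vartheta,\qquad|\Pi_me_m(1,\cdot)|\le C/m.
\]
The self-adjoint operators $\Pi_m$ converge strongly to the identity. A limit $e$ is therefore silent, with $\|e(0)\|\le1$ and $\|e(T)\|\ge\vartheta$. This contradicts the choice of $T$. \qed

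\subsubsection{Proof of Lemma \ref{L4}}
Let $S=\|z\|+|w|$, and write \eqref{red} as $u_t=u_{xx}+F(u)$, where $F$ is Lipschitz on $H$ and $F(0)=0$. The tail $\xi=(I-P_N)u$ has mean zero, so
\[
\|\xi\|\le\|\xi_x\|/(N\pi),\qquad \xi(1,t)^2\le2\|\xi\|\|\xi_x\|.
\]
The energy estimate gives $\|\xi\|_{L^2(0,T;H)}\le CS/N$ and $|\xi(1,\cdot)|\le CSN^{-1/2}$. By Duhamel's formula and the Cauchy--Schwarz inequality, the $n$th cosine coefficient of $u(\cdot,T)$ is at most $CS/n$ for $n\ge1$. Hence $\|\xi(T)\|\le CSN^{-1/2}$.

Let $u^N$ be the Galerkin solution. Then $\chi=P_Nu-u^N$ satisfies
\[
\chi_t=\Delta\chi+P_N\bigl(F(u)-F(u^N)\bigr),\qquad\chi(0)=0,
\]
and the source has norm at most $C(\|\chi\|+\|\xi\|)$. By Gronwall's inequality, the norm of $\chi$ in $C([0,T];H)\cap L^2(0,T;H^1)$ is at most $CS/N$. Adding the estimates for $\xi$ and $\chi$ proves the lemma. \qed

\end{document}
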